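\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\abs}[2]{\langle #1\rangle #2}
\newcommand{\fresh}{\mathrel{\#}}
\newcommand{\fn}{\mathit{FN}}
\newcommand{\ta}{\mathfrak{a}}
\newcommand{\tb}{\mathfrak{b}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\NEXP}{\textsf{NEXPTIME}}
\newcommand{\NPS}{\textsf{NonPermSat}}
\newcommand{\EU}{\mathsf{EU}_\Sigma}
\newcommand{\Orb}{\mathsf{OrbSat}_\Sigma}
\newcommand{\ab}{\mathsf{abs}}
\newcommand{\leaf}{\mathsf{leaf}}
\newcommand{\pair}{\mathsf{pair}}
\newcommand{\cut}{\mathbin{\upharpoonright}}

\title{The complexity of equivariant unification and its encoding\\
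in non-permutative nominal abstract syntax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Non-permutative nominal constraints express equality and freshness of terms in
which even the bound names are unknown. Lakin gave a decision procedure for
them, encoded the name-name fragment of Cheney's equivariant unification in
them, and asked how they relate to full equivariant unification. We extend both
results to the full problem and determine its complexity over every fixed
nominal signature with a name sort and inhabited types. Call a signature
\emph{branching} if some data sort has terms containing names and terms
containing two disjoint subterms of that same sort, as in the
$\lambda$-calculus. Over a branching signature, equivariant unification is
\PSPACE-complete with one permutation variable and \NEXP-complete with two or
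more. In the remaining cases it is \NP-complete. We give an explicit
satisfiability-preserving translation of the full problem into non-permutative
constraints, which takes polynomial time over every non-branching signature.
Over a branching signature we prove, without complexity-theoretic assumptions,
that no polynomial-time translation exists.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Logic programming, rewriting and theorem proving over languages with binders
all call for equations to be solved modulo $\alpha$-equivalence. In nominal
abstract syntax \cite{GP02} a binder is written as an abstraction $\abs{n}{t}$
of a name $n$ in a term $t$, and $\alpha$-equivalence is explained by
permuting names. When the names in binding position are given constants, the
resulting equations can be solved by nominal unification \cite{UPG04} in
polynomial time \cite{CF08,LV12}.

Some applications need unknown names and unknown permutations as well.
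Cheney's \emph{equivariant unification} \cite{Che05,Che10} provides both. It is
decidable and \NP-hard, and its \emph{name-name} fragment, in which every term
denotes a single name, is \NP-complete. To our knowledge the complexity of the
full problem has remained undetermined.

Lakin \cite{Lak11} proposed a smaller language, \emph{non-permutative nominal
abstract syntax} (NPNAS), which has unknown names and no permutations at all.
His main results are a decision procedure for its satisfiability problem
\NPS{} and a polynomial-time encoding of name-name equivariant unification in
NPNAS. For arbitrary terms he obtained a translation only by way of the first
phase of Cheney's algorithm, which may take exponential time. He left the
relationship with the full problem open, and suggested looking for a version,
at all types, of the ``bijection constraints'' on which his encoding rests
\cite[Section~7]{Lak11}.

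Stated at an arbitrary type, such a constraint says that some permutation of
names carries one term to another. We call this an \emph{orbit constraint} and
write $t\sim t'$. We shall see that a single orbit constraint can change the
complexity of the language. The reason is that a short system of equations can
describe an exponentially large term, and one unknown permutation acts on all
of its leaves at once.

\subsection{Contributions}

Throughout, $\Sigma$ is a fixed nominal signature which has at least one name
sort and whose types are all inhabited. Terms and types in the input are
written out without sharing. We call $\Sigma$ \emph{branching} if it has a data
sort $D$ such that some term of sort $D$ contains a name outside binding
position, and some term of sort $D$ has two disjoint subterms of sort $D$.
The usual signature of $\lambda$-terms is branching. The signatures of lists
of names and of lists of such lists are not.

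\begin{thm}[Complexity]
\label{thm:main}
Let $k\in\{0,1,2,\ldots\}\cup\{\infty\}$. Satisfiability over $\Sigma$ of NPNAS
problems extended with at most $k$ orbit constraints, and of equivariant
unification problems with at most $k$ permutation variables, is
\begin{enumerate}
\item \NP-complete if $k=0$ or $\Sigma$ is not branching;
\item \PSPACE-complete if $k=1$ and $\Sigma$ is branching; and
\item \NEXP-complete if $k\geq2$ and $\Sigma$ is branching.
\end{enumerate}
\end{thm}

The case $k=0$ was known \cite{Lak11,SSK19}. By a \emph{translation} we mean a
map from equivariant unification problems over $\Sigma$ to NPNAS problems over
$\Sigma$ which preserves both satisfiability and unsatisfiability.

\begin{thm}[Encoding full equivariant unification]
\label{thm:encoding}
There is a translation which runs in time $2^{|S|^{O(1)}}$ on every problem
$S$. It runs in polynomial time if $\Sigma$ is not branching and, for any
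$\Sigma$, on problems whose permutation variables act only on terms of name
sort. If $\Sigma$ is branching then there is an $\varepsilon>0$ such that no
translation runs in time $O(2^{|S|^{\varepsilon}})$, even on problems with two
permutation variables.
\end{thm}

Thus a polynomial-time encoding of the full problem exists precisely over the
non-branching signatures. We also show that:
\begin{itemize}
\item over a branching signature, full equivariant unification is not in \NP;
\item over a branching signature, it is \PSPACE-complete to solve one equation
  $P\cdot t=u$, where $t$ and $u$ contain no permutations but may share
  variables; and
\item a single NPNAS problem can define the orbit constraint at a type $T$
  precisely when the terms of type $T$ have boundedly many free names.
\end{itemize}

Section~\ref{sec:background} fixes notation and lists the results we quote.
Section~\ref{sec:orbit} introduces orbit constraints. We construct the
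translation in Section~\ref{sec:encoding} and a polynomial-space decision
procedure in Section~\ref{sec:pspace}. Section~\ref{sec:lower} proves the lower
bounds and the two theorems above. Sections~\ref{sec:related}
and~\ref{sec:conc} discuss other work and conclude.

\section{Background}
\label{sec:background}

We work in the typed setting of \cite{Lak11}, to which we refer for a longer
introduction.

\subsection{Nominal abstract syntax}

\begin{defi}[Signatures and $\alpha$-trees]
A \emph{nominal signature} has finitely many name sorts $N$, data sorts $D$ and
constructors $K:T\to D$, where types are given by
\[
T ::= D \mid N \mid [N]T \mid T*\cdots*T \mid \mathtt{unit}.
\]
Each name sort has infinitely many names. \emph{Ground trees} are the
well-typed expressions built from names and $()$ by constructors, tuples and
abstraction, where $\abs{n}{g}$ has type $[N]T$ if $n:N$ and $g:T$. An
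\emph{$\alpha$-tree} $\ta$ is an $\alpha$-equivalence class of ground trees,
and $\fn(\ta)$ is its set of free names. We identify $\alpha$-trees of name
sort with names.
\end{defi}

A \emph{permutation} is a sort-preserving bijection on names which moves only
finitely many of them. Permutations act on $\alpha$-trees and commute with the
term-formers; in particular
$\pi\cdot\abs{n}{\ta}=\abs{\pi(n)}{(\pi\cdot\ta)}$. A permutation which fixes
$\fn(\ta)$ pointwise fixes $\ta$. For distinct names $n,n'$ of the same sort,
\begin{equation}
\label{eq:alpha}
\begin{aligned}
\abs{n}{\ta}=\abs{n}{\tb}&\iff\ta=\tb,\\
\abs{n}{\ta}=\abs{n'}{\tb}&\iff n\notin\fn(\tb)\text{ and }\ta=(n\,n')\cdot\tb.
\end{aligned}
\end{equation}

We shall argue about individual leaves, using a variant of de Bruijn's
representation \cite{dB72}. Positions in a tree are sequences of child numbers.
We write $\epsilon$ for the root and $|p|$ for the depth of $p$.

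\begin{defi}[Shapes and labels]
\label{def:shape}
A \emph{shape} is a well-typed ground first-order term built from constructors,
tuples, $()$, constants $\bullet_N$ of type $N$, and unary symbols $\ab_N$
taking type $T$ to $[N]T$. A position carrying $\bullet_N$ is a \emph{name
leaf} of sort $N$. A \emph{label} is a name or a positive integer. A label is
\emph{admissible} at a name leaf $p$ of sort $N$ if it is a name of sort $N$,
or an integer $j\leq|p|$ such that the node $j$ steps above $p$ carries
$\ab_N$.
\end{defi}

The $\alpha$-trees correspond bijectively to shapes with an admissible label at
every name leaf: a free occurrence is labelled by its name, and a bound
occurrence by the distance to its binder. Constructors and tuples leave labels
unchanged. A permutation acts on the labels which are names and fixes the
integers. The abstraction $\abs{n}{\ta}$ is formed by adding a root $\ab_N$
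and changing the label of every leaf $p$ of $\ta$ labelled $n$ to $|p|+1$.

\subsection{Non-permutative constraints}

The terms and atomic constraints of NPNAS are
\[
t ::= x \mid \abs{z}{t} \mid K\,t \mid (t,\ldots,t) \mid (),
\qquad\qquad t=t', \qquad z\fresh t,
\]
where $x$ is a variable of any type and $z$ is a \emph{name variable}, that is,
a variable of name sort. A \emph{problem} is a finite set of well-typed
constraints together with the types of its variables. A \emph{valuation} $V$
gives each variable an $\alpha$-tree of its type, and extends to terms through
the term-formers. Distinct name variables may receive the same name. The
valuation satisfies $t=t'$ if $V(t)=V(t')$, and $z\fresh t$ if
$V(z)\notin\fn(V(t))$. It is a \emph{solution} if it satisfies every
constraint.

The satisfiability problem \NPS{} is \NP-complete, and hardness needs only one
name sort and no constructors \cite[Sections~3 and~6]{Lak11}; see also
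\cite{SSK19}. For membership, one guesses which name variables are equal,
replaces them by names and runs polynomial-time nominal unification. Any
residual freshness conditions are met by instantiating the remaining variables
with trees over new names.

\subsection{Equivariant unification}

Equivariant unification adds name constants and permutation terms:
\begin{align*}
t &::= n \mid x \mid \abs{a}{t} \mid K\,t \mid (t,\ldots,t) \mid () \mid
       \Pi\cdot t,\\
\Pi &::= \iota \mid (a\,b) \mid Q \mid \Pi\circ\Pi \mid \Pi^{-1}.
\end{align*}
Here $a,b$ are terms of a common name sort, $\iota$ is the identity and $Q$ is
a \emph{permutation variable}. The constraints are $t=t'$ and $a\fresh t$. A
valuation now also assigns a permutation to each permutation variable. We write
$\EU(k)$ for satisfiability of problems with at most $k$ distinct permutation
variables. A term containing no permutation terms is called \emph{plain}.

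\subsection{Complexity}
\label{subsec:complexity}

Completeness refers to polynomial-time many-one reductions. We use the
following results.
\begin{itemize}
\item First-order unifiability is decidable in polynomial time, and a most
  general unifier can be computed in that time as a directed acyclic graph
  \cite{PW78}.
\item Reachability is decidable in polynomial space in a graph whose vertices
  have polynomial length and whose edges can be recognised in polynomial time
  \cite{Sav70}.
\item Truth of closed quantified Boolean formulae is \PSPACE-complete
  \cite{SM73}.
\item Let $B$ be a Boolean formula and let
  $\bar v_0,\bar v_1,\bar v_2,\bar v_3$ be disjoint lists of distinct variables,
  the last three of length $l$. It is \NEXP-complete to decide whether some
  $f:\{0,1\}^l\to\{0,1\}$ satisfies
  \begin{equation}
  \label{eq:oracle}
  \forall\bar v_0\bar v_1\bar v_2\bar v_3.\
  B\bigl(\bar v_0,\bar v_1,\bar v_2,\bar v_3,
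         f(\bar v_1),f(\bar v_2),f(\bar v_3)\bigr).
  \end{equation}
  This is the oracle-3-satisfiability problem of \cite{BFL91}.
\item Some language is decidable in nondeterministic time $O(4^e)$ but not in
  nondeterministic time $O(2^e)$, where $e$ is the input length \cite{SFM78}.
  In particular $\NP\neq\NEXP$.
\end{itemize}

\section{Syntax and semantics of orbit constraints}
\label{sec:orbit}

We first show that one new form of constraint accounts for the whole difference
between the two languages. We then determine when it is already expressible in
NPNAS.

\begin{defi}[Orbit constraints]
For $\alpha$-trees of the same type, write $\ta\sim\tb$ if $\pi\cdot\ta=\tb$
for some permutation $\pi$, called a \emph{witness}. An \emph{orbit problem} is
an NPNAS problem which may also contain constraints $t\sim t'$, satisfied by
$V$ when $V(t)\sim V(t')$. We write $\Orb(k)$ for satisfiability of problems
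with at most $k$ such constraints. An orbit problem is \emph{flat} if each
constraint has one of the following forms, in which all arguments are
variables:
\[
x=y,\quad x=(),\quad x=K\,y,\quad x=(y_1,\ldots,y_r),\quad x=\abs{z}{y},
\quad z\fresh x,\quad x\sim y.
\]
\end{defi}

Thus $\Orb(0)$ is \NPS. To remove swappings we use an observation of Lakin
\cite[Section~6.1]{Lak11}: for names $n,n'$ of the same sort, equal or not,
\begin{equation}
\label{eq:swap}
\tb=(n\,n')\cdot\ta\iff\abs{n}{\abs{n'}{\tb}}=\abs{n'}{\abs{n}{\ta}}.
\end{equation}
This follows from \eqref{eq:alpha}, since $n\notin\fn(\abs{n}{\ta})$.

\begin{lem}[Permutation variables and orbit constraints]
\label{lem:equiv}
An equivariant unification problem with $k$ permutation variables can be
converted in polynomial time to an equisatisfiable flat orbit problem with $k$
orbit constraints. Conversely, $\Orb(k)$ reduces to $\EU(k)$.
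\end{lem}
\begin{proof}
Introduce a variable and a defining equation for each subterm occurrence.
Decompose each resulting equation $y=\Pi\cdot x$ by recursion on $\Pi$. For
$\iota$ use $y=x$. For $\Pi_1\circ\Pi_2$ use $y=\Pi_1\cdot x'$ and
$x'=\Pi_2\cdot x$, with $x'$ new. For $\Pi_1^{-1}$ use $x=\Pi_1\cdot y$. For a
swapping use \eqref{eq:swap}, with the variables which stand for its two
arguments.

Each permutation variable $Q$ is now confined to equations $y_i=Q\cdot x_i$,
$1\leq i\leq r$. Some value of $Q$ satisfies them all iff
$(x_1,\ldots,x_r)\sim(y_1,\ldots,y_r)$, so we replace them by this constraint.

Next replace each name constant $n$ by a name variable $z_n$, and add
$z_n\fresh z_{n'}$ for all distinct constants $n,n'$. The solutions of an orbit
problem are closed under permutations, so if there is a solution then there is
one with $V(z_n)=n$ for every constant $n$. Hence this step preserves
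satisfiability in both directions. Finally, introduce variables for the new
compound terms to obtain a flat problem. Each syntactic occurrence is processed
once and all the new types have polynomial size.

For the converse, replace each $t\sim t'$ by $Q\cdot t=t'$ with $Q$ new.
\end{proof}

An orbit constraint becomes an equation once all the free names have been
bound.

\begin{lem}[Binding the free names]
\label{lem:close}
Consider the equation
\begin{equation}
\label{eq:close}
\abs{n_1}{\cdots\abs{n_m}{\ta}}=\abs{n'_1}{\cdots\abs{n'_m}{\tb}}.
\end{equation}
If it holds then $\ta\sim\tb$. Conversely, if $\pi\cdot\ta=\tb$ and
$\fn(\ta)\subseteq\{n_1,\ldots,n_m\}$ then it holds with $n_i'=\pi(n_i)$.
\end{lem}
\begin{proof}
We prove the first claim by induction on $m$, the case $m=0$ being trivial. Put
$\tau=(n_1\,n'_1)$. By \eqref{eq:alpha},
$\abs{n_2}{\cdots\abs{n_m}{\ta}}=
\abs{\tau(n'_2)}{\cdots\abs{\tau(n'_m)}{(\tau\cdot\tb)}}$, and so
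$\ta\sim\tau\cdot\tb\sim\tb$. For the second claim, the left-hand side of
\eqref{eq:close} has no free names and is therefore fixed by $\pi$. Its image
under $\pi$ is the right-hand side.
\end{proof}

Say that an NPNAS problem with distinguished variables $x,y:T$ \emph{defines}
the set of pairs $(V(x),V(y))$, where $V$ ranges over its solutions.

\begin{prop}[Definability of orbit constraints]
\label{prop:define}
Some NPNAS problem defines $\sim$ at type $T$ iff $|\fn(\ta)|$ is bounded as
$\ta$ ranges over the $\alpha$-trees of type $T$.
\end{prop}
\begin{proof}
If $w$ is a bound, use Lemma~\ref{lem:close} with $w$ name variables of every
sort on each side.

Suppose that there is no bound and that a problem with $q$ name variables
defines $\sim$. Choose $\ta$ with at least $q+2$ free names of one sort, and
$\tb\sim\ta$ with $\fn(\ta)\cap\fn(\tb)=\emptyset$. Let $V$ be a solution with
$V(x)=\ta$ and $V(y)=\tb$. There are distinct $n,n'\in\fn(\ta)$ of the same
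sort which are not values of name variables. Let $R$ be the operation on
$\alpha$-trees which changes every label $n$ to $n'$. It commutes with
constructors and tuples. For $n''\notin\{n,n'\}$ it fixes $n''$, commutes with
abstraction of $n''$ and preserves freshness of $n''$. Hence $R\circ V$ is a
solution, and so $R(\ta)\sim R(\tb)=\tb$. But $R(\ta)$ has fewer free names
than $\tb$, a contradiction.
\end{proof}

\section{Encoding full equivariant unification}
\label{sec:encoding}

Proposition~\ref{prop:define} rules out a fixed replacement for orbit
constraints in general. We can nevertheless preserve satisfiability, by letting
the number of binders in Lemma~\ref{lem:close} depend on the whole problem.

\subsection{Canonical shapes}

We adapt the first-order reduction which Lakin uses as a termination test
\cite[Section~5.2]{Lak11}.

\begin{defi}[Canonical shapes and width]
\label{def:canonical}
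For a flat orbit problem $\CC$, let $\CC^\flat$ be the first-order unification
problem obtained by deleting the freshness constraints, replacing $x\sim y$ by
$x=y$, replacing $x=\abs{z}{y}$ by $x=\ab_N(y)$ where $z:N$, and adding
$z=\bullet_N$ for every name variable $z:N$.

Fix a shape $d_D$ of each data sort $D$. This determines a \emph{default shape}
$d_T$ of each type, of size $O(|T|)$, by recursion on $T$. Suppose that
$\CC^\flat$ has a unifier, and let $\sigma$ be the most general unifier
produced by the usual algorithm. The \emph{canonical shape} $s_x$ of a variable
$x$ is obtained from $\sigma(x)$ by replacing each variable by the default
shape of its type.

The \emph{width} of $\CC$ is the largest number of name leaves of $s_x$, over
the constraints $x\sim y$ of $\CC$. It is $0$ if there are none, or if
$\CC^\flat$ has no unifier.
\end{defi}

Every equation arising during unification has the same type on both sides, so
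$\sigma$ preserves types. The canonical shapes are all represented in one
acyclic graph computed in polynomial time. Consequently they have polynomial
height and at most $2^{|\CC|^{O(1)}}$ nodes. In polynomial time we can count
their name leaves, in binary, and find the symbol at a given position.

\begin{lem}[Solutions of canonical shape]
\label{lem:prune}
If a flat orbit problem $\CC$ is satisfiable, then $\CC^\flat$ has a unifier
and $\CC$ has a solution in which every variable $x$ has shape $s_x$.
\end{lem}
\begin{proof}
Take a solution $V$ and a witness for each orbit constraint. Permutations
preserve shapes, so the shapes of the values $V(x)$ unify $\CC^\flat$. Hence
$\sigma$ exists and the shape of $V(x)$ is an instance of $\sigma(x)$. For each
name sort $N$ choose a name $\star_N$ which is fixed by all the witnesses and
is not the value of a name variable.

Suppose that the shape of $\ta$ is an instance of a well-typed first-order term
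$s$. Define $\ta\cut s$ as follows. At each position where $s$ has a variable,
say of type $T$, replace the subtree of $\ta$ by $d_T$, and label each new name
leaf with the name $\star_N$ of its sort. Keep all other labels. The ancestors
of a retained leaf are retained, so every label is admissible.

By the description of the term-formers following Definition~\ref{def:shape},
\begin{align*}
(K\,\ta)\cut(K\,s)&=K\,(\ta\cut s),\\
(\ta_1,\ldots,\ta_r)\cut(s_1,\ldots,s_r)
  &=(\ta_1\cut s_1,\ldots,\ta_r\cut s_r),\\
(\abs{n}{\ta})\cut\ab_N(s)&=\abs{n}{(\ta\cut s)}
  &&\text{if $n\neq\star_N$},\\
(\pi\cdot\ta)\cut s&=\pi\cdot(\ta\cut s)
  &&\text{if $\pi$ fixes every $\star_N$}.
\end{align*}
Put $V'(x)=V(x)\cut\sigma(x)$. This has shape $s_x$, and $V'$ agrees with $V$
on name variables. Since $\sigma$ unifies $\CC^\flat$, the displayed identities
show that $V'$ satisfies the equations of $\CC$, and satisfies its orbit
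constraints with the old witnesses. The only names which can be free in $V'(x)$
but not in $V(x)$ are the $\star_N$, so the freshness constraints hold too.
\end{proof}

\subsection{Definition and correctness of the encoding}

\begin{thm}[Elimination of orbit constraints]
\label{thm:width}
From a flat orbit problem $\CC$ of width $w$ one can compute an equisatisfiable
NPNAS problem in time polynomial in $|\CC|+w$.
\end{thm}
\begin{proof}
If $\CC^\flat$ has no unifier, return $z\fresh z$; this is correct by
Lemma~\ref{lem:prune}. Otherwise compute $w$ and replace each constraint
$x\sim y$ by
\[
\abs{z_1}{\cdots\abs{z_m}{x}}=\abs{z'_1}{\cdots\abs{z'_m}{y}}.
\]
Here the $z_i$ and $z_i'$ are new name variables, $z_i$ and $z_i'$ have the
same sort, and each list contains $w$ variables of every name sort.

By Lemma~\ref{lem:close}, a solution of the new problem restricts to a solution
of $\CC$. Conversely, if $\CC$ is satisfiable, take a solution $V$ of canonical
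shape. For each constraint $x\sim y$ the tree $V(x)$ has at most $w$ free
names. Choose values for the $z_i$ which include all these names, and give each
$z_i'$ the image of the value of $z_i$ under a witness. By
Lemma~\ref{lem:close} this solves the new equation.
\end{proof}

\subsection{Non-branching signatures}

In terms of shapes, $\Sigma$ is branching iff some data sort $D$ has both a
shape with a name leaf and a shape with two incomparable positions of sort $D$.
Without such a sort the width cannot be large.

\begin{lem}[Counting name leaves]
\label{lem:growth}
If $\Sigma$ is not branching, there are constants $c,d$ such that every shape
of type $T$ and height at most $h$ has at most $|T|\,(c(h+1))^d$ name leaves.
\end{lem}
\begin{proof}
Let $c\geq1$ bound the sizes of the argument types of the constructors, and let
$d$ be the number of data sorts. Write $D\succeq D'$ if some shape of sort $D$
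has a position, possibly the root, of sort $D'$. Replacing subtrees shows that
$\succeq$ is transitive. Let $r(D)$ be the number of data sorts $D'$ with
$D\succeq D'$. We show by induction on $r(D)$ that a shape $s$ of sort $D$ and
height at most $h$ has at most $(c(h+1))^{r(D)}$ name leaves.

We may assume that $s$ has a name leaf. Call a position of $s$ \emph{high} if
it has a data sort $D'\succeq D$. The root is high. If two high positions were
incomparable, we could replace their subtrees by shapes containing positions of
sort $D$, and $\Sigma$ would be branching. So the high positions lie on one
path and there are at most $h+1$ of them.

Given a name leaf, start at its lowest high ancestor and walk towards the leaf
as far as the next position of name or data sort. At most $c(h+1)$ positions
can be reached in this way. Each is either a name leaf or has a data sort $D'$
with $D\succeq D'$ and $D'\not\succeq D$. In the latter case $r(D')<r(D)$. In
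both cases its subtree has at most $(c(h+1))^{r(D)-1}$ name leaves, which
completes the induction.

Finally, a shape of type $T$ has at most $|T|$ topmost positions of name or
data sort.
\end{proof}

\begin{cor}[Cost of the translation]
\label{cor:upper}
Lemma~\ref{lem:equiv} followed by Theorem~\ref{thm:width} is a translation with
the running times stated in Theorem~\ref{thm:encoding}. Hence $\EU(\infty)$ is
in \NEXP, and $\EU(k)$ is in \NP{} if $k=0$ or $\Sigma$ is not branching.
\end{cor}
\begin{proof}
Let $w$ be the width of the flat problem obtained from $S$. We always have
$w\leq2^{|S|^{O(1)}}$. If $\Sigma$ is not branching then $w$ is polynomial by
Lemma~\ref{lem:growth}, since canonical shapes have polynomial height. If
permutation variables act only on terms of name sort, then each orbit
constraint relates tuples of at most $|S|$ names, so $w\leq|S|$. This includes
the case $k=0$. The complexity bounds follow because \NPS{} is in \NP.
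\end{proof}

\section{A polynomial-space decision procedure}
\label{sec:pspace}

With one orbit constraint we can do better than to write down the translation.
The witness may move exponentially many names, but we shall show that it can be
chosen to have a short description. Fix a flat problem $\CC$ whose only orbit
constraint is $u\sim v$. We may assume that $\CC^\flat$ has a unifier, since
otherwise we reject.

\subsection{Constraints on labels}

A \emph{cell} is a pair $(x,p)$, where $x$ is a variable and $p$ is a name leaf
of $s_x$. Let $M$ be the number of cells, $h$ the greatest height of a
canonical shape, and $q$ the number of name variables. The numbers $h$, $q$ and
$\log(M+1)$ are polynomial in $|\CC|$.

Let $\pi$ be a permutation, extended to labels by fixing the integers, and let
$\rho$ assign to each name variable a name of its sort. Consider the following
conditions on a map $\ell$ from cells to labels, each imposed for all relevant
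positions $p$.
\begin{description}
\item[(U1)] $\ell(x,p)$ is admissible at the leaf $p$ of $s_x$.
\item[(U2)] $\ell(z,\epsilon)=\rho(z)$ for each name variable $z$.
\item[(U3)] $\ell(x,p)\neq\rho(z)$ for each constraint $z\fresh x$.
\item[(B1)] $\ell(x,p)=\ell(y,p)$ for each constraint $x=y$;
  $\ell(x,1p)=\ell(y,p)$ for each $x=K\,y$; and
  $\ell(x,ip)=\ell(y_i,p)$ for each $x=(y_1,\ldots,y_r)$ and each $i$.
\item[(B2)] $\ell(x,1p)=\tau(\ell(y,p))$ for each constraint $x=\abs{z}{y}$,
  where $\tau$ exchanges the labels $\rho(z)$ and $|p|+1$.
\item[(B3)] $\ell(v,p)=\pi(\ell(u,p))$.
\end{description}
Under (U1) we have $\ell(y,p)\neq|p|+1$, so (B2) describes abstraction exactly.
The conditions therefore say that $\ell$ is a solution of canonical shape which
extends $\rho$ and has witness $\pi$. By Lemma~\ref{lem:prune}, $\CC$ is
satisfiable iff they hold for some $\pi$, $\rho$ and $\ell$.

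\begin{defi}[Frames]
A \emph{frame} consists of at most $q$ disjoint cycles of names, each of one
sort and of length between $1$ and $M$, together with a sort-respecting map
$\rho$ from the name variables into their union $\Omega$. Its permutation $\pi$
advances each cycle by one step and fixes all other names. Its set of labels is
\[
\Lambda=\Omega\cup\{\star_N\mid N\text{ a name sort}\}\cup\{1,\ldots,h\},
\]
where $\star_N$ is a name of sort $N$ outside $\Omega$.
\end{defi}

The conditions above are invariant under renaming. We may therefore represent a
name in $\Omega$ by the number of its cycle and its position on that cycle. A
frame is then given by the sorts and lengths of the cycles and the values of
$\rho$. With numbers in binary, frames and labels have polynomial length.

\begin{lem}[Frames suffice]
\label{lem:frame}
The problem $\CC$ is satisfiable iff, for some frame, some map $\ell$ from
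cells to $\Lambda$ satisfies \textup{(U1)--(U3)} and \textup{(B1)--(B3)}.
\end{lem}
\begin{proof}
Only the forward direction needs proof. Let $\pi,\rho,\ell$ satisfy the
conditions, and let $A$ be the set of names in the image of $\ell$. Then
$|A|\leq M$, and $A$ contains every $\rho(z)$ by (U2). Let $\pi_A$ be the
permutation obtained by deleting from the cycles of $\pi$ all names outside
$A$. Whenever $n$ and $\pi(n)$ both lie in $A$ we have $\pi_A(n)=\pi(n)$. So
(B3) remains true with $\pi_A$ in place of $\pi$.

The cycles of $\pi_A$ which contain some $\rho(z)$ form a frame together with
$\rho$. Let $\Omega$ be their union and $\pi_\Omega$ the permutation of the
frame. Define $\kappa$ on labels by fixing the integers and the names in
$\Omega$, and sending every other name of sort $N$ to $\star_N$. Since $\Omega$
is a union of cycles and $\pi_A$ preserves sorts,
$\kappa\circ\pi_A=\pi_\Omega\circ\kappa$. Each integer and each $\rho(z)$ is
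its own unique preimage under $\kappa$. Hence $\kappa$ commutes with every
$\tau$ in (B2) and preserves (U2) and (U3). It also preserves (U1) and (B1).
Thus $\kappa\circ\ell$ takes values in $\Lambda$ and satisfies all the
conditions for this frame.
\end{proof}

\subsection{Correctness of the algorithm}

\begin{thm}[One orbit constraint]
\label{thm:pspace}
The problems $\Orb(1)$ and $\EU(1)$ are in \PSPACE.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:equiv}, and since \NPS{} is in \NP, it suffices to treat a
flat problem $\CC$ as above. We run through all frames, reusing space, and test
each for the existence of a map $\ell$ as in Lemma~\ref{lem:frame}.

Each instance of (B1)--(B3) has the form $\ell(\gamma')=\beta(\ell(\gamma))$,
where $\gamma,\gamma'$ are cells and $\beta$ is a bijection of $\Lambda$. Form
an undirected graph on the cells by joining $\gamma$ to $\gamma'$ for each such
instance. Form a second undirected graph $H$ on the pairs $(\gamma,\lambda)$,
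with $\lambda\in\Lambda$, by joining $(\gamma,\lambda)$ to
$(\gamma',\beta(\lambda))$ for each instance and each $\lambda$. Call a
connected component of $H$ \emph{good} if it has at most one vertex over each
cell, and none of its vertices violates (U1)--(U3).

We claim that $\ell$ exists iff every cell lies under some good component. If
$\ell$ exists then, because each $\beta$ is bijective, the set of pairs
$(\gamma,\ell(\gamma))$ is closed under the edges of $H$. It is therefore a
union of good components. Conversely, bijectivity lets us lift any path in the
graph of cells to $H$, starting from any vertex over its first cell. So a good
component assigns exactly one label to every cell in one component of the graph
of cells, and satisfies all conditions on those cells. Choosing one good
component over each component of cells gives $\ell$.

Vertices of $H$ have polynomial length. Its edges, and violations of
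(U1)--(U3), can be recognised in polynomial time. Hence reachability in $H$ is
decidable in polynomial space. Whether the component of a given vertex is good
can then be decided by running through all vertices and all pairs of vertices.
Two further loops, over cells and labels, test the condition in the claim.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

In the first three subsections $\Sigma$ is branching, as witnessed by a data
sort $D$. We first show that equations can evaluate exponentially long products
of permutations. We then use one unknown permutation to run Boolean circuits
and a second to store an exponentially large truth table.

Choose a \emph{reserved} name of each name sort. Take a shape of sort $D$ with
a name leaf, say of sort $N$. Make that leaf a hole, and fill every other name
leaf and every binding position with the reserved name of its sort. This gives
a term context $\leaf(-)$ from $N$ to $D$. In the same way, a shape with two
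incomparable positions of sort $D$ gives a context $\pair(-,-)$.

Constructors, tuples and abstraction of a fixed name are injective on
$\alpha$-trees. Hence both contexts denote injective maps, even when they
capture reserved names. They also commute with every permutation which fixes
the reserved names. The same two properties hold, for each fixed $e\geq1$, of
\[
[t_1,\ldots,t_e]=\pair(t_1,\pair(t_2,\ldots\pair(t_{e-1},t_e)\ldots)),
\qquad [t_1]=t_1.
\]
Call a valuation \emph{clean} if its permutations fix the reserved names. Fix
three distinct names $a,b,c$ of sort $N$ which are not reserved.

\subsection{Evaluating compressed permutations}

\begin{defi}[Programs and assertions]
A (straight-line) \emph{program} is a sequence $G_1,\ldots,G_r$ in which each
$G_i$ is declared either to be one of $P$, $P^{-1}$, $Q$, $Q^{-1}$, $(a\,b)$,
or to be a product $G_j\circ G_l$ with $j,l<i$. A valuation $V$ determines a
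permutation $g_i$ for each $G_i$. An \emph{assertion} has the form
$G_i:s\mapsto t$, where $s,t$ are plain terms of sort $D$. It holds if
$g_i\cdot V(s)=V(t)$.
\end{defi}

Written out as a permutation term, $G_i$ may be exponentially long. We avoid
this by gathering all the arguments to which $G_i$ is ever applied into the
value of one variable.

\begin{lem}[Encoding assertions]
\label{lem:slp}
Given a program and a finite set of assertions, one can construct in polynomial
time an equivariant unification problem which is satisfiable iff the assertions
all hold under some clean valuation. It uses only the permutation variables of
the program. Each of its constraints has the form $s=t$ or $\Pi\cdot s=t$,
where $s,t$ are plain and $\Pi$ is $P$, $Q$ or $(a\,b)$.
\end{lem}
\begin{proof}
Take new variables $X_i,Y_i,Z_i$ of sort $D$. Associate with each $G_i$ a list
of pairs of terms, its \emph{calls}, as follows.
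\begin{itemize}
\item Every $G_i$ has the call $(\leaf(n),\leaf(n))$, where $n$ is the reserved
  name of sort $N$. This just ensures that the list is non-empty.
\item An assertion $G_i:s\mapsto t$ gives $G_i$ the call $(s,t)$.
\item A declaration $G_i=G_j\circ G_l$ gives $G_l$ the call $(X_i,Z_i)$ and
  gives $G_j$ the call $(Z_i,Y_i)$. If $j=l$, both calls go in the same list.
\end{itemize}
If the calls of $G_i$ are $(s_1,t_1),\ldots,(s_e,t_e)$, include the equations
\begin{equation}
\label{eq:calls}
X_i=[s_1,\ldots,s_e],\qquad Y_i=[t_1,\ldots,t_e].
\end{equation}
If $G_i$ is $\Pi\in\{P,Q,(a\,b)\}$, include $\Pi\cdot X_i=Y_i$. If $G_i$ is
$\Pi^{-1}$, include $\Pi\cdot Y_i=X_i$. Finally, include $\Pi\cdot n=n$ for
each permutation variable $\Pi$ of the program and each reserved name $n$. Each
declaration and assertion contributes boundedly many calls, so the construction
takes polynomial time.

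Let $V$ be a solution. It is clean, so every $g_i$ fixes the reserved names. By
\eqref{eq:calls} and the two properties of $[-,\ldots,-]$, the equation
\begin{equation}
\label{eq:invariant}
g_i\cdot V(X_i)=V(Y_i)
\end{equation}
holds iff $g_i\cdot V(s)=V(t)$ for every call $(s,t)$ of $G_i$. We prove
\eqref{eq:invariant} by induction on $i$. If $G_i$ is not a product it has been
imposed directly. If $G_i=G_j\circ G_l$, the induction hypothesis, applied to
the two calls created by this declaration, gives $g_l\cdot V(X_i)=V(Z_i)$ and
$g_j\cdot V(Z_i)=V(Y_i)$. This proves \eqref{eq:invariant}. Since every
assertion is a call, all the assertions hold.

Conversely, let the assertions hold under a clean valuation $V$. The calls of
$G_i$ mention only original variables and new variables of index greater than
$i$. We can therefore extend $V$ for $i=r,r-1,\ldots,1$ in turn. Define
$V(X_i)$ by the first equation of \eqref{eq:calls}, put
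$V(Y_i)=g_i\cdot V(X_i)$ and, if $G_i=G_j\circ G_l$, put
$V(Z_i)=g_l\cdot V(X_i)$. Then every call $(s,t)$ of every $G_i$ satisfies
$g_i\cdot V(s)=V(t)$, by cleanness, by hypothesis or by construction, according
to its kind. So the second equation of \eqref{eq:calls} holds. The remaining
equations are immediate.
\end{proof}

\subsection{One permutation variable}

Let $m\geq3$. Repeated squaring gives a program of length $O(m)$ for
$P^{\pm e}$ whenever $0\leq e\leq2^m$, where we take $P^0=P\circ P^{-1}$.
Consider the assertions
\begin{equation}
\label{eq:cycle}
P:\leaf(a)\mapsto\leaf(b),\qquad
P^{2^{m-1}}:\leaf(a)\mapsto\leaf(c),\qquad
P^{2^m}:\leaf(a)\mapsto\leaf(a).
\end{equation}
They hold under some clean valuation: take for $P$ a suitable cycle of length
$2^m$. Under any clean valuation satisfying them, the length of the cycle of
$P$ through $a$ divides $2^m$ but not $2^{m-1}$, and so equals $2^m$.

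Fix such a valuation, and write $P$ and $Q$ also for their values. Call this
cycle $\Omega$ and identify its element $P^e(a)$ with the number $e$, for
$0\leq e<2^m$. Thus $a=0$ and $b=1$, and each name in $\Omega$ has bits
numbered $0,\ldots,m-1$, starting from the least significant. None of the
programs below depends on the choice of valuation.

For a set $I$ of bits and a bit $j\notin I$, let the \emph{gate} $F_{I,j}$ be
the permutation which flips bit $j$ of those names in $\Omega$ whose bits in
$I$ are all $1$, and fixes every other name. These are the usual reversible
gates \cite{Tof80}. We abbreviate $F_{\emptyset,j}$ to $F_j$.

\begin{lem}[Programs for gates]
\label{lem:gates}
A program over $P$, $P^{-1}$ and $(a\,b)$ with value $F_{I,j}$ can be
constructed in time polynomial in $m$.
\end{lem}
\begin{proof}
Conjugation by $P^e$ takes a transposition $(i\ \,i')$ of $\Omega$ to
$(i+e\ \ i'+e)$, with addition modulo $2^m$. We start with $(0\ 1)=(a\,b)$. If
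$0<2d<2^m$ then
\[
(d\ \,2d)=P^d\circ(0\ d)\circ P^{-d},\qquad
(0\ \,2d)=(d\ \,2d)\circ(0\ d)\circ(d\ \,2d).
\]
Using these identities $j$ times gives a program for $(0\ \,2^j)$.

For a set $E$ of bits disjoint from $I\cup\{j\}$, let $H_E$ be the product of
the disjoint transpositions $(e\ \ e+2^j)$, over those $e$ whose bits are $1$
in $I$, arbitrary in $E$ and $0$ elsewhere. Then $H_\emptyset$ is a conjugate
of $(0\ \,2^j)$ by a power of $P$. If $i\notin E\cup I\cup\{j\}$, then bit $i$
is $0$ in every name moved by $H_E$. Adding $2^i$ to such a name causes no
carry, and so
\[
H_{E\cup\{i\}}=H_E\circ P^{2^i}\circ H_E\circ P^{-2^i}.
\]
After at most $m$ steps we reach $F_{I,j}$. Each step refers to earlier lines
of the program without copying them, so the program has polynomial length.
\end{proof}

We use bits $0,1,2$ as registers and bits $3,\ldots,m-1$ to hold Boolean
variables. If $\psi$ is a Boolean function of these variables and $i$ is a
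register, say that a permutation \emph{adds $\psi$ to bit $i$} if it sends each
name in $\Omega$ to the name obtained by adding the value of $\psi$ to bit $i$,
modulo $2$. This must hold whatever the registers contain. Nothing is required
outside $\Omega$. The next proof uses the three-register method of Ben-Or and
Cleve \cite{BC92}.

\begin{lem}[Programs for formulae]
\label{lem:formula}
Let $\varphi$ be built from atoms by $\neg$, $\wedge$ and $\forall$, each atom
denoting a Boolean function of the variables. Suppose that, for each atom
$\psi$ and each register $i$, we are given a program $U_{\psi,i}$ which adds
$\psi$ to bit $i$. Then programs $U_{\varphi,i}$ which add $\varphi$ to bit $i$
can be constructed in polynomial time.
\end{lem}
\begin{proof}
We construct $U_{\psi,i}$ for every subformula $\psi$ and all three registers,
within one program. For $\neg\chi$, follow $U_{\chi,i}$ by $F_i$.

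Let $j,j'$ be the two registers other than $i$, and put $F=F_{\{j,j'\},i}$.
Suppose that $A$ adds $\alpha$ to bit $j$ and $B$ adds $\beta$ to bit $j'$.
Apply in succession
\[
F,\ A,\ F,\ B,\ F,\ A,\ F,\ B.
\]
The variables are unchanged by each of these steps, and bits $j,j'$ return to
their initial values $r,r'$. The amount added to bit $i$ is
\[
rr'+(r+\alpha)r'+(r+\alpha)(r'+\beta)+r(r'+\beta)\equiv\alpha\beta\pmod 2.
\]
For $\chi\wedge\chi'$ take $A=U_{\chi,j}$ and $B=U_{\chi',j'}$. For
$\forall v.\chi$, identifying $v$ with the bit which holds it, take
$A=U_{\chi,j}$ and $B=F_v\circ U_{\chi,j'}\circ F_v$. Then $\alpha$ and $\beta$
are the values of $\chi$ at the two values of $v$, as required. Apart from the
gates, each subformula adds a bounded number of lines.
\end{proof}

\begin{thm}[Hardness for one permutation variable]
\label{thm:hard1}
If $\Sigma$ is branching then $\EU(1)$ is \PSPACE-hard.
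\end{thm}
\begin{proof}
Let $\varphi$ be a closed quantified Boolean formula with $m-3$ variables,
written using $\neg$, $\wedge$ and $\forall$. The gate $F_{\{v\},i}$ adds the
variable $v$ to bit $i$, so Lemma~\ref{lem:formula} applies. Under any clean
valuation satisfying \eqref{eq:cycle}, the assertion
\begin{equation}
\label{eq:accept}
U_{\varphi,0}:\leaf(a)\mapsto\leaf(b)
\end{equation}
says that $U_{\varphi,0}$ takes $0$ to $1$, which is so iff $\varphi$ is true.
At least one such valuation exists. Applying Lemma~\ref{lem:slp} to
\eqref{eq:cycle} and \eqref{eq:accept} therefore gives a problem, with $P$ as
its only permutation variable, which is satisfiable iff $\varphi$ is true.
\end{proof}

\subsection{Two permutation variables}

Suppose that $m\geq l+3$, and call $3,\ldots,l+2$ the \emph{address bits}. We
now force $Q$ to behave as a table indexed by these bits, while leaving the
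entries of the table unconstrained. Put
\[
\mathcal{G}=\{F_j\mid j\text{ is not an address bit}\}\cup
\{F_{\{j\},0}\mid 1\leq j<m\}.
\]

\begin{lem}[Tables from commutation]
\label{lem:table}
The equation $Q(g(n))=g(Q(n))$ holds for all $g\in\mathcal{G}$ and $n\in\Omega$
iff there is a function $f:\{0,1\}^l\to\{0,1\}$ such that $Q$ adds $f$ of the
address bits to bit $0$.
\end{lem}
\begin{proof}
Suppose that the equations hold. Since $Q$ is injective, $g\in\mathcal{G}$
moves $n\in\Omega$ iff it moves $Q(n)$. The gate $F_0\in\mathcal{G}$ moves
exactly the names in $\Omega$, so $Q(n)\in\Omega$. For $j\geq1$, the gate
$F_{\{j\},0}$ moves exactly the names in $\Omega$ whose bit $j$ is $1$, so $n$
and $Q(n)$ agree in bit $j$. Hence $Q(n)$ is obtained from $n$ by adding some
$\delta(n)\in\{0,1\}$ to bit $0$. If $j$ is not an address bit, commutation
with $F_j$ gives $\delta(F_j(n))=\delta(n)$. So $\delta$ depends only on the
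address bits.

Conversely, suppose that $Q$ has the stated form. It changes only bit $0$, and
no gate in $\mathcal{G}$ is controlled by that bit. It is controlled only by
the address bits, and no gate in $\mathcal{G}$ changes those. So it commutes on
$\Omega$ with every gate in $\mathcal{G}$.
\end{proof}

\begin{thm}[Hardness for two permutation variables]
\label{thm:hard2}
If $\Sigma$ is branching then $\EU(2)$ is \NEXP-hard.
\end{thm}
\begin{proof}
Let $\varphi$ be a formula of the form \eqref{eq:oracle}, with $m-3$ Boolean
variables. We begin with the assertions \eqref{eq:cycle}, and consider only
clean valuations satisfying them.

To quantify over $\Omega$, take new variables $x_0,\ldots,x_{m-1}$ of sort $D$.
Define terms of size $O(m)$ by $W_0=\leaf(a)$ and $W_{j+1}=\pair(W_j,x_j)$, and
assert
\begin{equation}
\label{eq:list}
P^{2^j}:W_j\mapsto x_j\qquad(0\leq j<m).
\end{equation}
These assertions hold for exactly one choice of values of the $x_j$. For that
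choice, induction on $j$ shows that the value of $W_j$ is built by $\pair$ from
$\leaf(0),\ldots,\leaf(2^j-1)$. So a permutation which fixes the reserved names
fixes the value of $W_m$ iff it fixes $\Omega$ pointwise. Now assert
\begin{equation}
\label{eq:commute}
Q^{-1}\circ g\circ Q\circ g:W_m\mapsto W_m\qquad(g\in\mathcal{G}).
\end{equation}
Each $g$ is an involution, so \eqref{eq:commute} is equivalent to the equations
of Lemma~\ref{lem:table}. Thus these assertions force $Q$ to represent some
function $f$. Moreover, every $f$ arises from a clean valuation satisfying
them: define $Q$ on $\Omega$ from $f$, and let it fix all other names.

It remains to evaluate the atoms $f(\bar v_e)$, for $e=1,2,3$. Two bits $j,j'$
are exchanged by $F_{\{j\},j'}\circ F_{\{j'\},j}\circ F_{\{j\},j'}$, so every
rearrangement of the bits has a program of polynomial length. Given a register
$i$, choose a rearrangement $R$ which moves bit $i$ to bit $0$ and moves the
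bits holding $\bar v_e$, in order, to the address bits. Then
$R^{-1}\circ Q\circ R$ adds $f(\bar v_e)$ to bit $i$.

Lemma~\ref{lem:formula} now gives a program $U_{\varphi,0}$, independent of
$f$, for which \eqref{eq:accept} holds iff the function represented by $Q$
makes $\varphi$ true. Hence \eqref{eq:cycle}, \eqref{eq:accept},
\eqref{eq:list} and \eqref{eq:commute} hold together under some clean valuation
iff some $f$ satisfies $\varphi$. Lemma~\ref{lem:slp} completes the reduction.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:equiv}, $\Orb(k)$ and $\EU(k)$ reduce to each other. Both
contain \NPS{} and so are \NP-hard. The upper bounds are
Corollary~\ref{cor:upper} and Theorem~\ref{thm:pspace}. The other lower bounds
are Theorems~\ref{thm:hard1} and~\ref{thm:hard2}.
\end{proof}

Since $\NP\neq\NEXP$, it follows that $\EU(2)$ is not in \NP{} when $\Sigma$ is
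branching.

\begin{proof}[Proof of Theorem~\ref{thm:encoding}]
Corollary~\ref{cor:upper} supplies the translation. Now let $\Sigma$ be
branching, and take a language $L$ which is decidable in nondeterministic time
$O(4^e)$ but not $O(2^e)$. By Theorem~\ref{thm:hard2}, a polynomial-time
reduction maps instances of $L$ of length $e$ to instances of $\EU(2)$ of size
$O(e^d)$, for some $d\geq1$. Put $\varepsilon=1/(2d)$. A translation running in
time $O(2^{|S|^\varepsilon})$ would turn these into NPNAS problems in time
$2^{O(\sqrt e)}$. As \NPS{} is in \NP, the language $L$ would be decidable in
nondeterministic time $2^{O(\sqrt e)}$, a contradiction.
\end{proof}

Very little of the syntax of equivariant unification is needed for hardness.

\begin{cor}[One or two equations]
\label{cor:single}
Let $\Sigma$ be branching, and let $t,u,t',u'$ range over plain terms without
name variables. Solvability of the single equation $P\cdot t=u$ is
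\PSPACE-complete. Solvability of the pair $P\cdot t=u$, $Q\cdot t'=u'$ is
\NEXP-complete.
\end{cor}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}. The problems constructed
in Theorems~\ref{thm:hard1} and~\ref{thm:hard2} contain no name variables and
have the form described in Lemma~\ref{lem:slp}. Replace each equation
$(a\,b)\cdot s=s'$ by an equation between plain terms, using \eqref{eq:swap}.
Replace each equation $s=s'$ between plain terms by $P\cdot s=x$ and
$P\cdot s'=x$, with $x$ new and of the same type, which is $D$ or $[N][N]D$.
Finally, use tuples to combine the equations for $P$ into one, and likewise
those for $Q$.
\end{proof}

\begin{rem}[Terms without shared variables]
It matters that $t$ and $u$ may share variables. If they do not, as when a
program clause has been renamed apart from a goal, then solvability of
$P\cdot t=u$ for plain $t,u$ is in \NP. Indeed, we can replace the name
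constants of $t$ by new name variables, require these to be pairwise distinct,
and absorb $P$ into the values of the variables of $t$. This leaves an instance
of $\EU(0)$.
\end{rem}

\section{Related and future work}
\label{sec:related}

The closest work is that of Cheney and Lakin. Decidability of full equivariant
unification is due to Cheney, whose algorithm begins by reducing constraints on
terms to constraints on names. The conference version \cite{Che05} announces an
\NP{} decision procedure, whereas the journal version \cite{Che10} states
\NP-hardness and an exponential-time algorithm for the general problem.
Theorem~\ref{thm:main} shows that, over a branching signature, the unrestricted
problem has no \NP{} procedure, and has no deterministic exponential-time
procedure unless $\textsf{EXPTIME}=\NEXP$. Our exponential upper bound is in
the spirit of Cheney's. From Lakin \cite{Lak11} we have taken the encodings of
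swappings and name constants and the use of first-order reduction.
Lemma~\ref{lem:close} generalises his bijection constraints from pairs of names
to arbitrary terms.

Schmidt-Schau{\ss}, Sabel and Kutz \cite{SSK19} prove \NP-completeness of
nominal unification with atom variables, and Schmidt-Schau{\ss} et al.\
\cite{SKLVK22} retain the \NP{} bound in the presence of recursive let. These
languages have no permutation variables. Baumgartner, Kutsia, Levy and Villaret
\cite{BKLV15} decide in polynomial time whether two nominal terms are related
by a permutation, in a setting where the term variables are not instantiated.
Corollary~\ref{cor:single} shows the cost of seeking the permutation and the
instantiation together.

Computing with products of permutations goes back to Barrington \cite{Bar89}
and Ben-Or and Cleve \cite{BC92}, and was applied to polynomial space by Cai
and Furst \cite{CF91}. Bartholdi, Figelius, Lohrey and Wei{\ss} \cite{BFLW19}
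show that the word problem for inputs given by straight-line programs is
\PSPACE-complete in several groups, including wreath products
$G\wr\mathbb{Z}$ with $G$ finite and non-solvable. Lemmas~\ref{lem:gates}
and~\ref{lem:formula} belong to this line of ideas. The additional steps here
are the evaluation of such programs by unification (Lemma~\ref{lem:slp}) and
the use of a second unknown permutation as a table (Lemma~\ref{lem:table}).

Our hard instances need either a swapping or abstractions. We have not
determined the complexity of problems which have permutation variables but
neither of these. We have also not tried to optimise the exponent
$\varepsilon$ in Theorem~\ref{thm:encoding}, or to describe complete sets of
solutions.

\section{Conclusion}
\label{sec:conc}

Equivariant unification amounts to non-permutative constraint solving with one
orbit constraint for each permutation variable. These constraints can be
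eliminated in time polynomial in the size and width of the problem. Over a
non-branching signature the width is itself polynomial, and the two languages
have the same complexity. Over a branching signature, such as that of the
$\lambda$-calculus, allowing zero, one and two orbit constraints gives problems
complete for \NP, \PSPACE{} and \NEXP{} respectively. For those signatures the
simpler syntax of NPNAS therefore comes with a provably easier decision problem
than full equivariant unification.

\end{document}
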